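\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ud}{u^\dagger}
\newcommand{\vd}{v^\dagger}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\title{Sharp convergence rates in Sobolev norms for regularization functionals with quasiconvex integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirisits and Scherzer proved a linear convergence rate for polyconvex regularization. It is measured in a generalized Bregman distance and rests on a variational source condition. We prove rates in Sobolev norms for strongly quasiconvex integrands, and we replace the source condition by explicit hypotheses. If the operator is smoothing of order $a$ and the exact solution has a bounded gradient in $B^s_{2,\infty}$, then the squared $W^{1,2}$ error is $O(\delta^{2s/(1+a+s)})$. This holds for $s\le 1/2$ and, with prescribed boundary values, for $s<1+a$. For $s\le1/2$ and integrands of standard growth, strong quasiconvexity and Besov regularity are also necessary for all approximate minimizers to converge at this rate. For operators without a stability estimate we characterize the linear rate at $C^1$ solutions. The results are applied to image registration.
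\end{abstract}

\section{Introduction}
Let $K$ be a possibly nonlinear operator on $W^{1,p}(\Omega,\R^N)$ for which the equation
\begin{equation}\label{eq:ip}
K(u)=\vd
\end{equation}
is ill-posed. Given data $v^\delta$ with $\|v^\delta-\vd\|\le\delta$, Tikhonov regularization approximates a solution $\ud$ by minimizers $u_\alpha^\delta$ of
\begin{equation}\label{eq:tik}
\cT_\alpha(u;v^\delta)=\|K(u)-v^\delta\|^q+\alpha\cR(u),\qquad \cR(u)=\int_\Omega f(\nabla u)\,dx .
\end{equation}
We study the speed of this approximation for nonconvex $f$. Such integrands come from nonlinear elasticity \cite{Bal77} and are widely used in image registration \cite{BMR13,DR04}.

For convex penalties, rates follow from variational source conditions \cite{HKPS07}. For Hilbert and Besov norm penalties much more is known: smoothness of $\ud$ and a stability estimate for $K$ imply rates in norm, and the rates in turn imply smoothness \cite{EH18,HW17,MH21}. For nonconvex penalties there are rates in generalized Bregman distances under source conditions \cite{Gra10,OH23}. There is also a general existence theorem for variational source conditions, which does not identify the rate \cite{Fle17a}.

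Polyconvex integrands were treated by Kirisits and Scherzer \cite{KS17}. They use generalized subgradients $w$ that are linear in $u$ and in the minors of $\nabla u$, and the distance $D^{\mathrm{poly}}_w(u;\ud)=\cR(u)-\cR(\ud)-w(u)+w(\ud)$. Their main theorem gives $D^{\mathrm{poly}}_w(u_\alpha^\delta;\ud)=O(\delta)$, provided that
\begin{equation}\label{eq:KS}
w(\ud)-w(u)\le\beta_1D^{\mathrm{poly}}_w(u;\ud)+\beta_2\|K(u)-\vd\|,\qquad \beta_1\in[0,1),
\end{equation}
holds on a set $\{\cT_{\bar\alpha}(\cdot\,;\vd)\le\bar\rho\}$ with $\bar\rho>\bar\alpha\cR(\ud)$. In \cite{KS18} they show that \eqref{eq:KS} implies a range condition. They obtain the reverse implication under a further inequality, which restricts the nonlinearity of both $K$ and $w$. These results do not say which solutions satisfy \eqref{eq:KS}, what happens for the others, or whether polyconvexity is needed.

We address all three points. If $f$ is strongly quasiconvex along $\ud$, if $K$ is stable with respect to the $H^{-a}$ norm, and if $\nabla\ud\in L^\infty\cap B^s_{2,\infty}$, then Theorem \ref{thm:direct} gives
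\begin{equation}\label{eq:intro}
\|u_\alpha^\delta-\ud\|_{W^{1,2}}^2+\|u_\alpha^\delta-\ud\|_{W^{1,p}}^p=O\big(\delta^{2s/(1+a+s)}\big).
\end{equation}
This is the exponent known for the quadratic penalty. With prescribed boundary values the scale of rates extends up to $O(\delta)$. Polyconvex energies that blow up as $\det\nabla u\to0$ are included, and for polyconvex energies $D^{\mathrm{poly}}_w$ decays at the same rate. Theorem \ref{thm:converse} recovers both Besov regularity and strong quasiconvexity from the rate. Theorem \ref{thm:linear} needs no stability estimate and gives necessary and sufficient conditions for the linear rate, and thereby for \eqref{eq:KS}. Unlike \cite{KS17}, we assume that $\ud$ is Lipschitz and that $f$ depends on the gradient only.

Our main estimate is a quantitative form of the theorem of Evans and Gariepy \cite{EG87} that, under strong quasiconvexity, weak convergence and convergence of energies imply strong convergence. It is derived from a G{\aa}rding inequality. Such inequalities are known at maps with continuous gradient, by work of Campos Cordero \cite{CC17}, Koumatos and Spirito \cite{KoSp19}, and Campos Cordero and Kristensen \cite{CCK26}. At Lipschitz maps they can fail \cite{CCK26}. We prove a version with an additive defect, and the size of this defect determines the rate.

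\paragraph{Outline.} Section \ref{sec:prelim} fixes the error measures, the notion of rate and the class of integrands. Section \ref{sec:garding} contains the G{\aa}rding inequality. The three convergence rates theorems are proved in Section \ref{sec:main} and applied to image registration in Section \ref{sec:reg}.

\section{Preliminaries}\label{sec:prelim}
The following assumptions are in force throughout. The set $\Omega\subset\R^n$ is a bounded Lipschitz domain, $2\le p<\infty$, $q>1$ and $U=W^{1,p}(\Omega,\R^N)$. The operator $K$ maps $\cD(K)\subset U$ into a Banach space $V$, and $\ud\in\cD(K)$ is a Lipschitz solution of \eqref{eq:ip}. The essential range of $\nabla\ud$, a compact set, is denoted by $\cG$. The integrand $f:\R^{N\times n}\to[0,+\infty]$ is Borel, is finite and $C^2$ near $\cG$, and satisfies
\begin{equation}\label{eq:coercive}
f(A)\ge c_0|A|^p-C_0,\qquad c_0>0 .
\end{equation}
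We speak of the \emph{Dirichlet case} if $\cD(K)\subset\ud+W^{1,p}_0(\Omega,\R^N)$. We write $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $\|\cdot\|_p$ for the $L^p$ norm. Positive constants $c,C$ may change from line to line.

\subsection{Error measures}
For matrices or vectors $Z$, and for $A$ near $\cG$, put
\[
e(Z)=|Z|^2+|Z|^p,\qquad f_A(Z)=f(A+Z)-f(A)-Df(A)\cdot Z .
\]
If $A+H$ is also near $\cG$, then
\begin{equation}\label{eq:three}
f_A(Z+H)=f_{A+H}(Z)+f_A(H)+\big(Df(A+H)-Df(A)\big)\cdot Z .
\end{equation}
Errors are measured by $E(\varphi)=\int_\Omega e(\nabla\varphi)\,dx$. We also use
\begin{gather*}
\cB(u;\bar u)=\int_\Omega f_{\nabla\bar u}(\nabla u-\nabla\bar u)\,dx,\qquad
\cR'\varphi=\int_\Omega Df(\nabla\ud)\cdot\nabla\varphi\,dx,\\
\cR''[\varphi,\psi]=\int_\Omega D^2f(\nabla\ud)[\nabla\varphi,\nabla\psi]\,dx .
\end{gather*}
For convex $f$ the quantity $\cB$ is the Bregman distance. In general it can be negative.

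We denote by $\|\varphi\|_{-a}$, $a\ge0$, the $H^{-a}(\R^n)$ norm of the extension of $\varphi$ by zero. For $s>0$, a function $W$ lies in $B^s_{2,\infty}(\R^n)$ if its Littlewood--Paley blocks satisfy $\|W_j\|_2\le C2^{-js}$, $j\ge0$. For $s<1$ this is equivalent to $W\in L^2$ and $\|W(\cdot+z)-W\|_2\le C|z|^s$. Spaces on $\Omega$ are defined by restriction.

We need two standard facts. First, Stein's extension operator \cite[Ch.~VI]{Ste70} is bounded on $L^\infty$ and on every $H^k$, hence by interpolation on $H^s$ and $B^s_{2,\infty}$. Second, composition with a smooth map vanishing at $0$ preserves $L^\infty\cap H^s$ and $L^\infty\cap B^s_{2,\infty}$ for $s>0$ \cite[Ch.~5]{RS96}. For $s<1$ a Lipschitz map suffices. Below, $P_t$ is the Fourier projection onto $\{|\xi|\le1/t\}$.

\begin{lem}\label{lem:interp}
For $a\ge0$ and $\eps>0$ there is a $C_\eps$ such that
\[
h^{-1}\|\varphi\|_2\le\eps\|\nabla\varphi\|_2+C_\eps h^{-1-a}\|\varphi\|_{-a}\qquad(\varphi\in U,\ 0<h\le1).
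\]
\end{lem}
\begin{proof}
Let $\tilde\varphi$ be the Stein extension and $t\le1$. Then
\[
\|\varphi\|_2^2=\int_\Omega\varphi\cdot P_t\tilde\varphi+\int_\Omega\varphi\cdot(\tilde\varphi-P_t\tilde\varphi)\le C\|\varphi\|_2\big(t^{-a}\|\varphi\|_{-a}+t\|\varphi\|_2+t\|\nabla\varphi\|_2\big).
\]
Take for $t$ a small multiple of $h$.
\end{proof}

\subsection{Variational regularization on Sobolev spaces}
As in \cite{EKN89}, we allow \eqref{eq:tik} to be minimized up to an error of order $\delta^q$. Exact minimizers are included, but their existence is not needed.

\begin{dfn}\label{def:rate}
Let $0<\kappa\le1$ and $\alpha=\delta^{q-\kappa}$. We say that \emph{the rate $\kappa$ holds} if for every $M>0$ there are $C,\delta_0>0$ such that
\[
E(u-\ud)\le C\delta^\kappa\quad\text{and}\quad\|K(u)-v^\delta\|\le C\delta
\]
whenever $0<\delta\le\delta_0$, $\|v^\delta-\vd\|\le\delta$, and $u\in\cD(K)$ satisfies
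\begin{equation}\label{eq:approx}
\cT_\alpha(u;v^\delta)\le\inf_{\cD(K)}\cT_\alpha(\cdot\,;v^\delta)+M\delta^q .
\end{equation}
\end{dfn}

We abbreviate $r(u)=\|K(u)-\vd\|$ and $\Delta\cR(u)=\cR(u)-\cR(\ud)$, so that $\Delta\cR(u)=\cB(u;\ud)+\cR'(u-\ud)$. Let
\[
\cM_\eps=\{u\in\cD(K):r(u)\le\eps,\ \Delta\cR(u)\le\eps\}.
\]
The next lemma is of a familiar kind; compare \cite{Gra10,HKPS07} for one implication and \cite{Fle17b,MH21} for the other. We include the proof for completeness.

\begin{lem}\label{lem:vsc}
The rate $\kappa$ holds if and only if there are $c,C,\eps>0$ with
\begin{equation}\label{eq:vsc}
cE(u-\ud)\le\Delta\cR(u)+Cr(u)^\kappa\qquad\text{for all }u\in\cM_\eps .
\end{equation}
\end{lem}
\begin{proof}
Assume \eqref{eq:vsc}. Comparison with $\ud$ in \eqref{eq:approx} gives
\[
\|K(u)-v^\delta\|^q+\alpha\Delta\cR(u)\le(1+M)\delta^q .
\]
Since $\cR\ge0$, it follows that $u\in\cM_\eps$ for small $\delta$. Writing $\|K(u)-v^\delta\|=t\delta$, we get $t^q+c\delta^{-\kappa}E(u-\ud)\le1+M+C(1+t)^\kappa$. As $q>\kappa$, both terms on the left are bounded.

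Now assume the rate, and take $v^\delta=\vd$. Let
\[
m(\delta)=\inf_{u}\big(\delta^{\kappa-q}r(u)^q+\cR(u)\big)\le\cR(\ud),
\]
and let $u_\delta$ attain the infimum up to $\delta^\kappa$. From $r(u_\delta)\le C\delta$ we get $m(\delta/2)\le m(\delta)+C\delta^\kappa$. From $E(u_\delta-\ud)\to0$ and Fatou's lemma we get $m(\delta)\to\cR(\ud)$. Summation gives $\cR(\ud)-m(\delta)\le C_1\delta^\kappa$ for small $\delta$. Choosing $\delta=r(u)$, or letting $\delta\to0$ if $r(u)=0$, we find
\begin{equation}\label{eq:lower}
-\Delta\cR(u)\le(C_1+1)r(u)^\kappa
\end{equation}
whenever $r(u)$ is small. Moreover, $u$ satisfies \eqref{eq:approx} with $M=C_1+2$ for every small $\delta$ with $\delta^\kappa>r(u)^\kappa+\max(\Delta\cR(u),0)$. Hence
\[
E(u-\ud)\le C\big(r(u)^\kappa+\max(\Delta\cR(u),0)\big)
\]
on $\cM_\eps$ if $\eps$ is small. Together with \eqref{eq:lower} this gives \eqref{eq:vsc}.
\end{proof}

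In particular, a rate implies all smaller ones. The first half of the proof works for any choice $\alpha\sim\delta^{q-\kappa}$.

\subsection{Quasiconvex functions}
We define strong quasiconvexity through minorants, so that no upper bound on $f$ is needed.

\begin{dfn}\label{def:qc}
The integrand $f$ is \emph{strongly quasiconvex along $\ud$} if there are $\ell,L>0$ and, for every $A\in\cG$, a function $g_A:\R^{N\times n}\to\R$ with $g_A(0)=0$ such that
\begin{gather}
f_A(Z)\ge\ell e(Z)+g_A(Z),\label{eq:g1}\\
\int_{\R^n}g_A(\nabla\psi)\,dx\ge0,\label{eq:g2}\\
|g_A(Y)-g_A(Z)|\le L(t+t^{p-1})|Y-Z|,\qquad t=|Y|+|Z|,\label{eq:g3}
\end{gather}
for all matrices $Y,Z$ and all $\psi\in C_c^\infty(\R^n,\R^N)$.
\end{dfn}

By \eqref{eq:g3} we have $|g_A|\le Le$, and \eqref{eq:g2} extends to compactly supported $\psi\in W^{1,p}$.

\begin{exmp}\label{ex:qc}
We say that $f$ has \emph{standard growth} if $f\in C^1(\R^{N\times n})$ and $|Df(A)|\le C(1+|A|^{p-1})$. For such $f$, the choice $g_A=f_A-\ell e$ shows that Definition \ref{def:qc} is equivalent to the usual condition
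\begin{equation}\label{eq:sqc}
\int_{(0,1)^n}\big(f(A+\nabla\psi)-f(A)\big)\,dx\ge\ell\int_{(0,1)^n}e(\nabla\psi)\,dx
\end{equation}
for some $\ell>0$, all $A\in\cG$ and all $\psi\in C_c^\infty((0,1)^n,\R^N)$. This does not imply polyconvexity. For $N,n\ge3$ there is a quasiconvex quadratic form $Q$ that is not polyconvex \cite[Ch.~5]{Dac08}. For $p>2$, small $\eps>0$ and large $C$, the integrand $Q+\eps e+C$ meets our assumptions and is not polyconvex either.
\end{exmp}

\begin{exmp}\label{ex:poly}
Let $p\ge\min(N,n)$, let $T(A)$ be the vector of all minors of $A$, and let $f=f_0+F\circ T$. Suppose that $F$ is convex with values in $[0,+\infty]$ and is $C^2$ near $T(\cG)$. Suppose that $f_0\ge0$ is convex, satisfies \eqref{eq:coercive}, and is $C^2$ near $\cG$ with positive definite Hessian on $\cG$.

Then $(f_0)_A(Z)\ge\ell e(Z)$ for $A\in\cG$. This follows from Taylor's formula for small $Z$, from coercivity for large $Z$, and from monotonicity along rays in between. Convexity of $F$ now gives \eqref{eq:g1} with
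\[
g_A(Z)=DF(T(A))\cdot\big(T(A+Z)-T(A)-DT(A)Z\big).
\]
This is a combination of the minors of $Z$ of order at least two, with bounded coefficients. So \eqref{eq:g3} holds, and \eqref{eq:g2} holds with equality.

If $\cG$ consists of invertible matrices, this covers the integrands $|A|^p/p+|\det A|^b/b$, $b>1$, and $\operatorname{tr}[(A^\top A)^{p/2}]+p\exp(1-\det A)$ of \cite{KS17}. If $\det>0$ on $\cG$, one may add the term $1/\det A$, read as $+\infty$ for $\det A\le0$.
\end{exmp}

\section{A G{\aa}rding inequality at Lipschitz maps}\label{sec:garding}
In this section $f$ is strongly quasiconvex along $\ud$. We first show that the minorant $g_A$ can be used at nearby matrices at no cost, and at distant ones at a bounded cost.

\begin{lem}\label{lem:point}
There are $\rho,c,C>0$ such that, for $A\in\cG$, $\operatorname{dist}(A',\cG)\le\rho$ and all $Z$,
\begin{align}
f_{A'}(Z)&\ge ce(Z)-C,\label{eq:p1}\\
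f_{A'}(Z)&\ge\tfrac\ell2e(Z)+g_A(Z)-C\mathbf 1_{\{|A'-A|>\rho\}}.\label{eq:p2}
\end{align}
\end{lem}
\begin{proof}
Choose $\tau>0$ so that on the $3\tau$-neighbourhood of $\cG$ the integrand agrees with a function in $C_c^2$, and so that the values of $D^2f$ at points of this neighbourhood at distance at most $\tau$ differ by at most $\ell$. Let $\rho\le\tau$. Inequality \eqref{eq:p1} follows from \eqref{eq:coercive}.

Put $H=A'-A$, which is bounded. By \eqref{eq:three}, \eqref{eq:g1}, \eqref{eq:g3} and Young's inequality,
\begin{align*}
f_{A'}(Z)&\ge\ell e(Z+H)+g_A(Z+H)-C|H|^2-C|H||Z|\\
&\ge\tfrac{3\ell}4e(Z)+g_A(Z)-C_1|H|^2,
\end{align*}
with $C_1$ independent of $\rho$. Fix $\rho$ with $C_1\rho^2\le\ell\tau^2/4$. Then \eqref{eq:p2} follows if $|H|>\rho$ or $|Z|>\tau$. In the remaining case Taylor's formula gives $f_{A'}(Z)\ge f_A(Z)-\frac\ell2|Z|^2$, and we apply \eqref{eq:g1}.
\end{proof}

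With this $\rho$ define
\[
\mu_h(x)=h^{-n}\big|\{z\in\Omega:|z-x|<3h,\ |\nabla\ud(z)-\nabla\ud(x)|>\rho/2\}\big|
\]
and $\mu(h)=\int_\Omega\mu_h\,dx$. If $\ud\in C^1(\bar\Omega)$, then $\mu(h)=0$ for small $h$.

\begin{prop}\label{prop:garding}
There are $c,C>0$ such that
\begin{equation}\label{eq:garding}
\cB(\bar u+\varphi;\bar u)\ge cE(\varphi)-C\big(h^{-2}\|\varphi\|_2^2+\mu(h)\big)
\end{equation}
whenever $0<h\le1$, $\|\nabla\bar u-\nabla\ud\|_\infty\le\rho/2$ and $\varphi\in W_0^{1,p}(\Omega,\R^N)$. For arbitrary $\varphi\in U$ the same holds with $\mu(h)+h$ in place of $\mu(h)$.
\end{prop}

As in \cite[Thm.~4.1]{CCK26}, we freeze the gradient locally and average over translations. The additional steps account for the discontinuities of $\nabla\ud$ and avoid a term $h^{-p}\|\varphi\|_p^p$.

\begin{proof}
Let $\varphi\in W^{1,p}_0$, and extend it by zero. Fix $\theta\in(0,1)$. For a ball $B=B_h(y)$ meeting $\Omega$, put $S=B\setminus B_{(1-\theta)h}(y)$. We claim that
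\begin{equation}\label{eq:local}
\int_{B\cap\Omega}f_{\nabla\bar u}(\nabla\varphi)\ge c_1\int_{B\cap\Omega}e(\nabla\varphi)-C_2\int_{S\cap\Omega}e(\nabla\varphi)-C_\theta\int_{B\cap\Omega}\Big(\frac{|\varphi|^2}{h^2}+\mu_h\Big),
\end{equation}
where $c_1$ and $C_2$ do not depend on $\theta$.

If $\int_B|\varphi|^2\ge h^{n+2}$, the claim follows from \eqref{eq:p1}. Assume the contrary. Take a cut-off function $\eta\in C_c^\infty(B,[0,1])$ with $\eta=1$ on $B\setminus S$ and $|\nabla\eta|\le2/(\theta h)$. For $A\in\cG$, we apply \eqref{eq:g2} to $\eta\varphi$ and use $|g_A|\le Le$ on $S$. This gives
\[
\int_Bg_A(\nabla\varphi)\ge-C_2\int_Se(\nabla\varphi)-C'_\theta\int_Be(\varphi/h).
\]
The function $\psi(\xi)=\varphi(y+h\xi)/h$ on the unit ball has $\|\psi\|_2<1$. By Ehrling's lemma,
\[
\|\psi\|_p^p\le\eps\|\nabla\psi\|_p^p+C_\eps\|\psi\|_2^p\le\eps\|\nabla\psi\|_p^p+C_\eps\|\psi\|_2^2 .
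\]
For suitable $\eps$ we obtain
\[
C'_\theta\int_Be(\varphi/h)\le\frac\ell4\int_Be(\nabla\varphi)+C_\theta h^{-2}\int_B|\varphi|^2 .
\]
Now integrate \eqref{eq:p2} over $B\cap\Omega$, with $A'=\nabla\bar u(x)$ and $A=\nabla\ud(z)$. For almost every $z\in\Omega$ we get \eqref{eq:local} with $\int_{B\cap\Omega}\mu_h$ replaced by
\[
\big|\{x\in B\cap\Omega:|\nabla\ud(x)-\nabla\ud(z)|>\rho/2\}\big| .
\]
Average over $z\in B_{2h}(y)\cap\Omega$. This set has measure at least $ch^n$ because $\Omega$ is Lipschitz, and the claim follows.

Integrate \eqref{eq:local} with respect to $y$ and divide by $|B|$. By Fubini's theorem each integral over $B\cap\Omega$ becomes an integral over $\Omega$, while the integral over $S\cap\Omega$ acquires the factor $|S|/|B|\le n\theta$. Choosing $\theta$ with $C_2n\theta\le c_1/2$ proves \eqref{eq:garding}.

For $\varphi\in U$ the proof of \eqref{eq:local} still applies to balls $B\subset\Omega$. On the other balls we use \eqref{eq:p1}. Their centres lie within distance $h$ of $\partial\Omega$, so they contribute an error of at most $Ch$.
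\end{proof}

\section{Convergence rates for functionals with quasiconvex integrands}\label{sec:main}

\subsection{Rates from smoothness}
Let $a\ge0$ and $0<\gamma\le1$. We consider the conditional stability estimate
\begin{equation}\tag{S}\label{eq:S}
\|u-\ud\|_{-a}\le C\|K(u)-\vd\|^\gamma\qquad\text{on }\cM_\eps\text{ for some }\eps>0 .
\end{equation}

\begin{thm}\label{thm:direct}
Let $f$ be strongly quasiconvex along $\ud$. Assume that $\nabla\ud\in B^s_{2,\infty}(\Omega)$ with $0<s<1+a$, or that $\nabla\ud\in H^s(\Omega)$ with $s=1+a$. If $s>1/2$, assume the Dirichlet case. If $s\ge1$, assume also that $f$ is smooth near $\cG$. Then
\begin{equation}\label{eq:key}
cE(u-\ud)\le\cR(u)-\cR(\ud)+C\|u-\ud\|_{-a}^{2s/(1+a+s)}
\end{equation}
for all $u\in\cD(K)$. Consequently, \eqref{eq:S} implies the rate $\kappa=2\gamma s/(1+a+s)$.
\end{thm}
\begin{proof}
Let $W$ be a bounded, compactly supported extension of $\nabla\ud$ with the same smoothness. Let $\varphi=u-\ud$ and $0<h\le1$.

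\emph{Step 1: the defect.} Put $\nu=2s+2$. From $\|W_j\|_2\le C2^{-js}$ and $\|W_j\|_\infty\le C$ we get $\|W_j\|_\nu\le C2^{-2js/\nu}$. Since $2s/\nu<1$, Bernstein's inequality gives
\[
\|W(\cdot+z)-W\|_\nu\le C\sum_{j\ge0}\min(1,2^j|z|)2^{-2js/\nu}\le C|z|^{2s/\nu}.
\]
By Chebyshev's inequality, $\mu(h)\le Ch^{2s}$. If $s\le1/2$, then also $h\le h^{2s}$. In all cases Proposition \ref{prop:garding} and Lemma \ref{lem:interp} yield
\begin{equation}\label{eq:Bbound}
\cB(u;\ud)\ge cE(\varphi)-C\big(h^{2s}+h^{-2-2a}\|\varphi\|_{-a}^2\big).
\end{equation}

\emph{Step 2: the linear term.} We show that
\begin{equation}\label{eq:lin}
|\cR'\varphi|\le Ch^s\big(\|\nabla\varphi\|_2+h^{-1-a}\|\varphi\|_{-a}\big).
\end{equation}
Cut off $Df$ outside a neighbourhood of $\cG$ and compose it with $W$. After multiplication by a cut-off function in $x$, this gives an extension $\sigma$ of $Df(\nabla\ud)$ with the same smoothness as $W$. Hence
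\[
\|\sigma-P_h\sigma\|_2\le Ch^s,\qquad\|P_h\sigma\|_{H^{1+a}}\le Ch^{s-1-a}.
\]
This proves \eqref{eq:lin} for $\varphi\in W_0^{1,p}$.

For general $\varphi$ we have $s\le1/2$. Let $\chi=\min(1,d/h)$. We apply the case just proved, with $a=0$, to $\chi\varphi$. The remainder $(1-\chi)\varphi$ is supported in a set of measure at most $Ch$, and $\sigma$ is bounded. Therefore
\[
|\cR'\varphi|\le C(h^s+h^{1/2})\big(\|\nabla\varphi\|_2+h^{-1}\|\varphi\|_2\big),
\]
and Lemma \ref{lem:interp} gives \eqref{eq:lin}.

\emph{Step 3: the choice of $h$.} By \eqref{eq:Bbound}, \eqref{eq:lin} and Young's inequality,
\[
cE(\varphi)\le\Delta\cR(u)+C\big(h^{2s}+h^{-2-2a}\|\varphi\|_{-a}^2\big).
\]
If $0<\|\varphi\|_{-a}\le1$, take $h=\|\varphi\|_{-a}^{1/(1+a+s)}$ to obtain \eqref{eq:key}. If $\|\varphi\|_{-a}>1$, then \eqref{eq:key} follows from \eqref{eq:coercive}. The last assertion follows from Lemma \ref{lem:vsc}.
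\end{proof}

\begin{rmk}
The rate controls the full norms, as in \eqref{eq:intro}. Indeed, \eqref{eq:S} and Lemma \ref{lem:interp} with $h=1$ give $\|u_\alpha^\delta-\ud\|_2=O(\delta^{\kappa/2})$, and Poincar\'e's inequality then bounds the $L^p$ norm. For $\gamma=1$ and $s=1+a$ the rate is linear. No differentiability of $K$ is required.
\end{rmk}

\subsection{Smoothness and quasiconvexity from rates}
For a converse, $\cD(K)$ must contain enough variations. We assume that for some $\eps_0>0$
\begin{equation}\tag{D}\label{eq:D}
\ud+\varphi\in\cD(K)\quad\text{for all Lipschitz }\varphi\text{ with }|\varphi|\le\eps_0d,
\end{equation}
and that these $\varphi$ satisfy
\begin{equation}\tag{L}\label{eq:L}
\|K(\ud+\varphi)-\vd\|\le C\|\varphi\|_{-a}.
\end{equation}
No convexity of any kind is assumed in the next theorem.

\begin{thm}\label{thm:converse}
Assume \eqref{eq:D} and \eqref{eq:L}. Let $0<s<1$, and suppose that the rate $\kappa=2s/(1+a+s)$ holds.
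\begin{enumerate}
\item The gradient $\nabla\ud$ lies in $B^s_{2,\infty}$ locally in $\Omega$. If $s\le1/2$, it lies in $B^s_{2,\infty}(\Omega)$.
\item If $f$ has standard growth, it is strongly quasiconvex along $\ud$.
\end{enumerate}
\end{thm}

We shall test \eqref{eq:vsc} with inner variations. In \cite{CCK26}, following Bitew and Grabovsky, inner variations are used to derive second derivatives of an extremal from a G{\aa}rding inequality without defect. To deal with the defect we vary on all balls of a given size at once and iterate over the size. To deal with the negative norm we need variations with vanishing moments.

\begin{lem}\label{lem:inner}
Let $k\ge1$ be an integer. There are $\tau_0,C>0$ with the following property. Let $u$ be Lipschitz on the unit ball $B_1$ with $\nabla u\in\cG$ almost everywhere, and set
\[
X=\int_{B_1}\int_{B_1}|\nabla u(x)-\nabla u(y)|^2\,dx\,dy .
\]
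Then for $z\in\R^n$, $|z|\le\tau_0$, there are Lipschitz maps $\varphi_z$, compactly supported in $B_1$, such that
\begin{enumerate}
\item[(a)] $\nabla\varphi_z(x)=\nabla u(x+z)-\nabla u(x)$ on $B_{1/2}$;
\item[(b)] $\varphi_z$ is orthogonal to the polynomials of degree less than $k$;
\item[(c)] $\|\varphi_z\|_\infty\le C|z|$ and $\|\varphi_z\|_2^2\le C|z|^2X$;
\item[(d)] $J(z)=\int_{B_1}\big(f(\nabla u+\nabla\varphi_z)-f(\nabla u)\big)\,dx$ satisfies
\[
|J(z)|\le C|z|,\qquad J(z)+J(-z)\le C|z|^2X .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Note that $X\le C$. Choose a value $A\in\cG$ of $\nabla u$ with $\int_{B_1}|\nabla u-A|^2\le X/|B_1|$. Let $v(x)$ be $u(x)-Ax$ minus its mean. Then $\|v\|_{H^1}^2\le CX$ and $\|\nabla v\|_\infty\le C$.

Fix $\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$. For small $z$ the map $\Phi_z(x)=x+\eta(x)z$ is a diffeomorphism of $B_1$, and its inverse $\Psi_z$ depends smoothly on $z$. For multi-indices $|\beta|<k$ fix $\zeta_\beta\in C_c^\infty(B_1\setminus\bar B_{1/2})$ with $\int\zeta_\beta x^{\beta'}dx=\delta_{\beta\beta'}$ for $|\beta'|<k$. Define
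\[
b_\beta(z)=\int_{B_1}(v\circ\Phi_z-v)\,x^\beta dx,\qquad
\varphi_z=v\circ\Phi_z-v-\sum_{|\beta|<k}b_\beta(z)\zeta_\beta .
\]
Properties (a) and (b) hold by construction. A change of variables gives
\[
b_\beta(z)=\int_{B_1}v(y)\big(\Psi_z(y)^\beta\det\nabla\Psi_z(y)-y^\beta\big)\,dy .
\]
So $b_\beta$ is smooth, vanishes at $0$, and has first and second derivatives bounded by $CX^{1/2}$. Integration along $t\mapsto\Phi_{tz}$ gives $\|v\circ\Phi_z-v\|_2\le C|z|\|\nabla v\|_2$, and likewise in $L^\infty$. This proves (c).

Since $\int Df(A)\cdot\nabla\varphi_z=0$, the same change of variables gives
\[
J(z)=\int_{B_1}f_A(Y_z(y))\det\nabla\Psi_z(y)\,dy-\int_{B_1}f_A(\nabla v)\,dy,
\]
where
\[
Y_z(y)=\nabla v(y)\,(\nabla\Phi_z)(\Psi_z(y))-\sum_{|\beta|<k}b_\beta(z)\otimes(\nabla\zeta_\beta)(\Psi_z(y)).
\]
For almost every $y$ the map $z\mapsto Y_z(y)$ is smooth. Together with its first two derivatives it is bounded by $C(|\nabla v(y)|+X^{1/2})$.

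Moreover, $|A+Y_z(y)-\nabla u(y)|\le C|z|$. For small $\tau_0$ the matrix $A+Y_z(y)$ therefore stays in a neighbourhood of $\cG$ on which $f$ agrees with a function in $C_c^2$. There we have $|f_A(Y)|\le C|Y|^2$, $|Df_A(Y)|\le C|Y|$ and $|D^2f_A(Y)|\le C$. Hence $J$ is $C^2$ with $|DJ|+|D^2J|\le CX$. As $J(0)=0$, this proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
For $t\ge0$ and $h>0$ we have $t^\kappa\le h^{2s}+h^{-2-2a}t^2$, as one sees by comparing $t$ with $h^{1+a+s}$. So Lemma \ref{lem:vsc} and \eqref{eq:L} give
\begin{equation}\label{eq:test}
cE(\varphi)\le\Delta\cR(\ud+\varphi)+C\big(h^{2s}+h^{-2-2a}\|\varphi\|_{-a}^2\big)
\end{equation}
for all $h>0$ and all $\varphi$ as in \eqref{eq:D} with $\ud+\varphi\in\cM_\eps$.

\emph{Step 1: a decay estimate.} Let $W$ be the extension of $\nabla\ud$ by zero. For $\lambda\ge0$ let $\Omega_\lambda=\{x\in\Omega:d(x)>\lambda\}$ and
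\[
\Theta(t,\lambda)=\sup_{|z|\le t}\int_{\Omega_\lambda}|W(x+z)-W(x)|^2dx .
\]
Fix $0<h\le1$ and an integer $k\ge\max(a,1)$. Consider the points $y$ of the lattice $\frac h{2\sqrt n}\mathbb Z^n$ that lie in $\Omega_{\lambda+2h}$. The balls $B_{h/2}(y)$ cover $\Omega_{\lambda+3h}$. The points split into a number of families, depending only on $n$, in each of which the balls $B_h(y)$ are disjoint. Sums below run over one family.

Apply Lemma \ref{lem:inner} to $\xi\mapsto\ud(y+h\xi)/h$, and call the resulting objects $X_y$, $\varphi^y_z$ and $J_y$. Then
\[
h^n\sum_yX_y=h^{-n}\sum_y\int_{B_h(y)}\int_{B_h(y)}|W(x')-W(x)|^2\,dx'\,dx\le C\Theta(2h,\lambda).
\]
Set $\varphi_\pm(x)=\sum_yh\varphi^y_{\pm z}((x-y)/h)$. By (c), (d) and \eqref{eq:L}, after decreasing $\tau_0$ independently of $h$ and $\lambda$, we have $|\varphi_\pm|\le\eps_0d$ and $\ud+\varphi_\pm\in\cM_\eps$.

Let $\psi\in H^k(\R^n,\R^N)$. By (b), we may subtract a polynomial from $\psi$ on each ball, so that Poincar\'e's inequality gives $|\int\varphi_\pm\cdot\psi|\le Ch^k\|\varphi_\pm\|_2\|\psi\|_{H^k}$. Thus $\|\varphi_\pm\|_{-k}\le Ch^k\|\varphi_\pm\|_2$, and by interpolation $\|\varphi_\pm\|_{-a}\le Ch^a\|\varphi_\pm\|_2$. Now (c) and (d) give
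\begin{align*}
h^{-2-2a}\|\varphi_\pm\|_{-a}^2&\le C|z|^2\Theta(2h,\lambda),\\
\Delta\cR(\ud+\varphi_+)+\Delta\cR(\ud+\varphi_-)&\le C|z|^2\Theta(2h,\lambda).
\end{align*}
Add the inequalities \eqref{eq:test} for $\varphi_+$ and $\varphi_-$, bound the left side from below by (a), and sum over the families. We obtain
\begin{equation}\label{eq:decay}
\Theta(\tau h,\lambda+3h)\le C\tau^2\Theta(2h,\lambda)+Ch^{2s}\qquad(0<\tau\le\tau_0),
\end{equation}
with $C$ independent of $\tau$, $h$ and $\lambda$.

\emph{Step 2: iteration.} Put $t=2h$ and $\theta=\tau/2$. Because $s<1$, we can fix $\theta\le1/2$ so small that \eqref{eq:decay} implies
\begin{equation}\label{eq:iter}
\Theta(\theta t,\lambda+2t)\le\tfrac12\theta^{2s}\Theta(t,\lambda)+Ct^{2s}\qquad(0<t\le1).
\end{equation}
Given $0<t_0\le1$, let $t_j=\theta^jt_0$, $\lambda_0=0$ and $\lambda_{j+1}=\lambda_j+2t_j$, so that $\lambda_j\le4t_0$. The numbers $x_j=t_j^{-2s}\Theta(t_j,\lambda_j)$ satisfy $x_{j+1}\le x_j/2+C$ and are therefore bounded. By monotonicity, $\Theta(t,4t_0)\le C(t_0)t^{2s}$ for $t\le t_0$. As $t_0$ is arbitrary, this is the local assertion.

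Let $s\le1/2$, and define $\Theta(t)$ like $\Theta(t,\lambda)$ but with integration over $\R^n$. Since $W$ is bounded and the $2t$-neighbourhood of $\partial\Omega$ has measure $O(t)$, we have $\Theta(\theta t)\le\Theta(\theta t,2t)+Ct$. So \eqref{eq:iter} gives $\Theta(\theta t)\le\frac12\theta^{2s}\Theta(t)+Ct^{2s}$. The same iteration shows that $W\in B^s_{2,\infty}(\R^n)$.

\emph{Step 3: quasiconvexity.} We use Morrey's classical argument \cite{Mor52}. Extend $\psi\in C_c^\infty((0,1)^n,\R^N)$ periodically. Let $Q=x_0+(0,l)^n$ have closure in $\Omega$. Put $\varphi_j(x)=(l/j)\psi(j(x-x_0)/l)$ on $Q$ and $\varphi_j=0$ elsewhere. Then $\Delta\cR(\ud+\varphi_j)\le C_\psi|Q|$, and $\varphi_j\to0$ uniformly. So \eqref{eq:test} applies for small $l$ and large $j$.

Let $j\to\infty$ and then $h\to0$. By the Riemann--Lebesgue lemma, applied after uniform approximation of $\nabla\ud$ by simple functions,
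\[
\int_Q\int_{(0,1)^n}\big(f(\nabla\ud(x)+\nabla\psi(\xi))-f(\nabla\ud(x))\big)\,d\xi\,dx\ge c|Q|\int_{(0,1)^n}e(\nabla\psi)\,d\xi .
\]
Lebesgue's differentiation theorem gives \eqref{eq:sqc} with $\ell=c$ at $A=\nabla\ud(x)$ for almost every $x$. By continuity it holds for all $A\in\cG$, and $c$ does not depend on $\psi$.
\end{proof}

Theorems \ref{thm:direct} and \ref{thm:converse} combine into a characterization.

\begin{cor}\label{cor:iff}
Assume \eqref{eq:S} with $\gamma=1$, \eqref{eq:D} and \eqref{eq:L}, with the same $a$. Let $0<s\le1/2$ and $\kappa=2s/(1+a+s)$.
\begin{enumerate}
\item If $f$ has standard growth, the rate $\kappa$ holds if and only if $f$ is strongly quasiconvex along $\ud$ and $\nabla\ud\in B^s_{2,\infty}(\Omega)$.
\item If $f$ is strongly quasiconvex along $\ud$, with arbitrary growth, the rate $\kappa$ holds if and only if $\nabla\ud\in B^s_{2,\infty}(\Omega)$.
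\end{enumerate}
In the Dirichlet case both statements hold for all $0<s<1$, provided that $\nabla\ud$ agrees near $\partial\Omega$ with a function in $B^s_{2,\infty}(\Omega)$.
\end{cor}

The hypotheses on $K$ hold, for instance, for the componentwise Radon transform with values in $L^2$ and $a=(n-1)/2$ \cite[Ch.~II.5]{Nat86}.

\begin{rmk}
For $s>1/2$ the rate does not imply regularity up to the boundary. Take $f(A)=|A|^2$ and $p=2$ on the unit disc, in the Dirichlet case, with
\[
\ud(x)=\operatorname{Re}\sum_{j\ge1}j^{-2}2^{-j}(x_1+ix_2)^{2^j}.
\]
This function is harmonic, so \eqref{eq:vsc} holds for every $\kappa$. Its gradient is continuous on $\bar\Omega$, but the trace of the gradient lies in no $H^\eps(\partial\Omega)$ with $\eps>0$. Hence $\nabla\ud\notin B^s_{2,\infty}(\Omega)$ for $s>1/2$.
\end{rmk}

\subsection{The linear rate without a stability estimate}
We now consider the Dirichlet case and allow $K$ to be far from injective. Write $H_0^1=H_0^1(\Omega,\R^N)$. Assume that
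\begin{equation}\label{eq:expansion}
K(\ud+\varphi)=\vd+K'\varphi+\tfrac12K''[\varphi,\varphi]+o(E(\varphi))
\end{equation}
as $E(\varphi)\to0$ with $\ud+\varphi\in\cD(K)$. Here $K':H_0^1\to V$ is bounded and linear, $K'':H_0^1\times H_0^1\to V$ is bounded and bilinear, and $\psi\mapsto K''[\psi,\psi]$ is sequentially continuous for the weak topologies. We call $\omega\in V^*$ a \emph{multiplier} if $\cR'\psi=\langle\omega,K'\psi\rangle$ for all $\psi\in H_0^1$. The existence of a multiplier is the range condition of \cite{KS18}.

\begin{thm}\label{thm:linear}
In this setting let $\ud\in C^1(\bar\Omega,\R^N)$, and let $f$ be strongly quasiconvex along $\ud$. Then the following conditions together imply the rate $1$.
\begin{enumerate}
\item Every sequence $u_k\in\cM_{1/k}$ converges weakly to $\ud$.
\item There is a multiplier.
\item For every $\psi\in\ker K'\setminus\{0\}$ there is a multiplier $\omega$ with
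\[
\cR''[\psi,\psi]>\langle\omega,K''[\psi,\psi]\rangle .
\]
\end{enumerate}
If \eqref{eq:D} holds and the Lipschitz elements of $\ker K'$ are dense in $\ker K'$, then the three conditions are also necessary.
\end{thm}

Condition 1 is qualitative. It holds if $\cR$ is weakly lower semicontinuous, the graph of $K$ is weakly sequentially closed, and $\ud$ is the only $\cR$-minimizing solution of \eqref{eq:ip}. Second order conditions were used for rates with quadratic penalties by Ito and Jin \cite{IJ11}. The proof follows the usual pattern for such conditions \cite{BS00}. The device in \eqref{eq:liminf}, which is to expand along the weak limit and apply the G{\aa}rding inequality to the remainder, also appears in \cite{CCK26}.

\begin{proof}
\emph{Sufficiency.} If \eqref{eq:vsc} fails for $\kappa=1$, there are $u_k=\ud+\varphi_k\in\cM_{1/k}$ with
\begin{equation}\label{eq:contra}
\Delta\cR(u_k)+kr(u_k)<t_k^2/k,\qquad t_k=E(\varphi_k)^{1/2}>0 .
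\end{equation}
Put $\cB_k=\cB(u_k;\ud)$. Proposition \ref{prop:garding}, with a fixed $h$ such that $\mu(h)=0$, gives
\begin{equation}\label{eq:Bk}
\cB_k\ge ct_k^2-C\|\varphi_k\|_2^2 .
\end{equation}
By Condition 1, $\|\varphi_k\|_2\to0$ and $\cB_k\le1/k-\cR'\varphi_k\to0$. Thus $t_k\to0$. Along a subsequence, $\psi_k=\varphi_k/t_k$ converges to some $\psi$ weakly in $H_0^1$ and strongly in $L^2$.

For every multiplier $\omega$, inserting \eqref{eq:expansion} into $\Delta\cR(u_k)=\cB_k+\langle\omega,K'\varphi_k\rangle$ and using \eqref{eq:contra} yields
\begin{equation}\label{eq:upper}
t_k^{-2}\cB_k+(k-\|\omega\|)\,t_k^{-2}r(u_k)\le\tfrac12\langle\omega,K''[\psi,\psi]\rangle+o(1).
\end{equation}
Comparison with \eqref{eq:Bk} shows that $\psi\ne0$ and $r(u_k)=o(t_k^2)$. By \eqref{eq:expansion} we get $K'\psi_k\to0$, and so $K'\psi=0$.

Let $\zeta\in C_c^\infty(\Omega,\R^N)$. Use \eqref{eq:three} with $A=\nabla\ud$, $H=t_k\nabla\zeta$ and $Z=t_k\nabla(\psi_k-\zeta)$, and apply Proposition \ref{prop:garding} at $\bar u=\ud+t_k\zeta$. This gives
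\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}t_k^{-2}\cB_k\ge-C\|\psi-\zeta\|_2^2+\tfrac12\cR''[\zeta,\zeta]+\cR''[\zeta,\psi-\zeta],
\end{equation}
with $C$ independent of $\zeta$. Let $\zeta\to\psi$ in $H_0^1$. Then \eqref{eq:upper} implies $\cR''[\psi,\psi]\le\langle\omega,K''[\psi,\psi]\rangle$ for every multiplier, which contradicts Condition 3.

\emph{Necessity.} Condition 1 is immediate from \eqref{eq:vsc}. Let $\chi\in C_c^\infty(\Omega,\R^N)$. Inserting $\ud\pm t\chi$ into \eqref{eq:vsc} and letting $t\to0$ gives $|\cR'\chi|\le C\|K'\chi\|$, with the constant $C$ of \eqref{eq:vsc}. By density this holds on $H_0^1$, so $\cR'$ vanishes on $\ker K'$. For Lipschitz $\psi\in\ker K'$ insert $\ud+t\psi+t^2\chi/2$. In the limit,
\begin{equation}\label{eq:second}
2c\|\nabla\psi\|_2^2\le\cR''[\psi,\psi]+\cR'\chi+C\|K'\chi+K''[\psi,\psi]\| .
\end{equation}
By density this holds for all $\psi\in\ker K'$ and $\chi\in H_0^1$.

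The function $\Pi(v)=\inf_\chi(\cR'\chi+C\|K'\chi-v\|)$ is sublinear on $V$ and satisfies $|\Pi(v)|\le C\|v\|$. Given $\psi\in\ker K'$, the Hahn--Banach theorem provides $\omega\in V^*$ with $\omega\le\Pi$ and with equality at $-K''[\psi,\psi]$. Since $\langle\omega,K'\chi\rangle\le\Pi(K'\chi)\le\cR'\chi$ for all $\chi$, this $\omega$ is a multiplier. By \eqref{eq:second},
\[
\cR''[\psi,\psi]-\langle\omega,K''[\psi,\psi]\rangle\ge2c\|\nabla\psi\|_2^2 .
\]
This proves Condition 3, and the choice $\psi=0$ gives Condition 2.
\end{proof}

\begin{rmk}\label{rmk:KS}
We compare these results with \cite{KS17,KS18}. Let $f$ be as in Example \ref{ex:poly}. The subgradient constructed in \cite{KS17} is
\[
w(u)=\int_\Omega\big(Df_0(\nabla\ud)\cdot\nabla u+DF(T(\nabla\ud))\cdot T(\nabla u)\big)\,dx .
\]
With $\varphi=u-\ud$ we have $w(u)-w(\ud)=\cR'\varphi+\int_\Omega g_{\nabla\ud}(\nabla\varphi)\,dx$, and hence
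\[
\ell E(\varphi)\le D^{\mathrm{poly}}_w(u;\ud)\le\Delta\cR(u)+|\cR'\varphi|+LE(\varphi).
\]
Condition \eqref{eq:KS} can be written as $(1-\beta_1)D^{\mathrm{poly}}_w\le\Delta\cR+\beta_2r$. Each sublevel set admitted there contains some $\cM_\eps$, and each $\cM_\eps$ contains such a set. By the first inequality above, \eqref{eq:KS} therefore implies the rate $1$.

In the other direction, $|\cR'\varphi|\le C(E(\varphi)+r(u)^\kappa)$ holds on some $\cM_\eps$ whenever Theorem \ref{thm:direct} or \ref{thm:linear} gives the rate $\kappa$. This follows from \eqref{eq:lin} and \eqref{eq:S} in the first case, and from \eqref{eq:expansion} in the second. With \eqref{eq:vsc} we obtain $cD^{\mathrm{poly}}_w\le\Delta\cR+Cr^\kappa$. Thus both theorems also give $D^{\mathrm{poly}}_w(u_\alpha^\delta;\ud)=O(\delta^\kappa)$, and for $\kappa=1$ they prove \eqref{eq:KS}. Under all hypotheses of Theorem \ref{thm:linear}, condition \eqref{eq:KS} is equivalent to Conditions 1--3. The additional inequality of \cite[Thm.~2]{KS18} is not needed.
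\end{rmk}

\section{Image registration}\label{sec:reg}
Let $N=n<p$, and let $I:\R^n\to\R^m$ be a Lipschitz reference image with $m$ channels. As in \cite{KS17}, consider
\[
K(u)=I\circ u\in V=L^2(\Omega,\R^m),\qquad\cD(K)=\{u\in U:u(\Omega)\subset\bar\Omega\}.
\]
In the Dirichlet case we intersect $\cD(K)$ with $\ud+W_0^{1,p}$. Assume that $\ud$ is a bi-Lipschitz map of $\Omega$ onto itself and is the only $\cR$-minimizing solution. Assume also that $f$ is strongly quasiconvex along $\ud$ and that $\cR$ is weakly sequentially lower semicontinuous.

Since $d(\ud(x))\ge c\,d(x)$, conditions \eqref{eq:D} and \eqref{eq:L} hold with $a=0$. A sequence $u_k\in\cM_{1/k}$ is bounded in $U$, and $U$ embeds compactly into $C(\bar\Omega,\R^n)$. Every weak cluster point is therefore an $\cR$-minimizing solution. So $u_k\to\ud$ weakly and uniformly.

\begin{prop}\label{prop:multi}
Suppose that $|I(y)-I(y')|\ge c|y-y'|$ for all sufficiently close $y,y'\in\bar\Omega$. For $0<s\le1/2$, the rate $2s/(1+s)$ holds if and only if $\nabla\ud\in B^s_{2,\infty}(\Omega)$.
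\end{prop}
\begin{proof}
For small $\eps$ the elements of $\cM_\eps$ are uniformly close to $\ud$. Hence \eqref{eq:S} holds with $a=0$ and $\gamma=1$, and Corollary \ref{cor:iff} applies.
\end{proof}

\begin{exmp}\label{ex:kink}
Let $I$ be as in Proposition \ref{prop:multi}. Let $\ud$ be piecewise smooth, with a gradient of bounded variation that jumps across a smooth hypersurface in $\Omega$. Then $\nabla\ud\in B^{1/2}_{2,\infty}(\Omega)$, and no larger exponent is possible, even locally. So the rate $2/3$ holds, and by Theorem \ref{thm:converse} no better one does. For $f$ and $w$ as in Remark \ref{rmk:KS}, the source condition \eqref{eq:KS} is therefore false, while $D^{\mathrm{poly}}_w(u_\alpha^\delta;\ud)=O(\delta^{2/3})$.
\end{exmp}

For grey value images and $n\ge2$ the hypothesis of Proposition \ref{prop:multi} fails, because displacements along level sets are invisible. For smooth deformations, however, the range condition holds automatically.

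\begin{prop}\label{prop:grey}
Consider the Dirichlet case with $m=1$ and $n\in\{2,3\}$. Let $\ud\in C^3(\bar\Omega,\R^n)$, and let $f$ be $C^3$ near $\cG$. Suppose that $I\in C^2(\R^n)$ has no critical points on $\partial\Omega$ and only nondegenerate ones in $\Omega$. Put $b=\nabla I\circ\ud$. Then there is a unique $\omega\in L^\infty(\Omega)$ with
\[
-\operatorname{div}Df(\nabla\ud)=\omega b .
\]
The rate $1$ holds if and only if
\[
\cR''[\psi,\psi]>\int_\Omega\omega\,D^2I(\ud)[\psi,\psi]\,dx
\]
for all $\psi\in H_0^1\setminus\{0\}$ with $b\cdot\psi=0$.
\end{prop}
\begin{proof}
We apply Theorem \ref{thm:linear}. Condition 1 was checked above. Taylor's formula and the compact embedding of $H_0^1$ into $L^4$ give \eqref{eq:expansion}, including the continuity requirements, with $K'\psi=b\cdot\psi$ and $K''[\psi,\psi]=D^2I(\ud)[\psi,\psi]$.

Let $G=-\operatorname{div}Df(\nabla\ud)\in C^1(\bar\Omega,\R^n)$. For $\chi\in C_c^1(\Omega)$ consider the vector field $\chi(\partial_jI\,\mathbf e_i-\partial_iI\,\mathbf e_j)$, where the $\mathbf e_i$ are the coordinate vectors. Its flow $\Gamma_t$ preserves $I$ and $\Omega$ and fixes a neighbourhood of $\partial\Omega$. Thus $t\mapsto\Gamma_t\circ\ud$ is a curve of exact solutions, and it is differentiable in $C^1$ at $t=0$. Minimality of $\ud$ gives $\int_\Omega(\chi\circ\ud)(G_ib_j-G_jb_i)\,dx=0$. So $G$ and $b$ are linearly dependent at every point.

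The field $b$ has finitely many zeros $x_0$, and at each of them $\nabla b(x_0)$ is invertible. Approaching $x_0$ along rays, we see that $G(x_0)$ is parallel to every vector, so $G(x_0)=0$. Hence $|G(x)|\le C|x-x_0|\le C'|b(x)|$ near $x_0$. Therefore $\omega=G\cdot b/|b|^2$ is bounded and $G=\omega b$. Since $b\ne0$ almost everywhere, $\omega$ is the only multiplier.

It remains to check the density hypothesis. Let $\psi\in\ker K'$. The truncations $\psi\min(1,M/|\psi|)$ stay in $\ker K'$ and converge to $\psi$ in $H_0^1$, so we may assume that $\psi$ is bounded. Points have zero $H^1$ capacity, so after multiplication by scalar cut-off functions we may assume that $\psi$ vanishes near the zeros of $b$. Approximate $\psi$ by maps $\zeta\in C_c^\infty(\Omega,\R^n)$ that vanish on a fixed neighbourhood of these zeros. The Lipschitz maps $\zeta-(b\cdot\zeta)b/|b|^2$ lie in $\ker K'$ and converge to $\psi$.
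\end{proof}

\section{Conclusion}
The theorem of Kirisits and Scherzer raises three questions. (i) When does its source condition hold? (ii) Which rates remain when it fails? (iii) Which convexity notion is responsible for the rates?

Theorem \ref{thm:linear} and Remark \ref{rmk:KS} answer the first question for $C^1$ solutions with prescribed boundary values. Apart from qualitative convergence, what is needed is the range condition and positivity of a second variation on the kernel of the linearized operator. Theorems \ref{thm:direct} and \ref{thm:converse} answer the other two for finitely smoothing operators. The rate in the Sobolev norm is determined by the Besov regularity of the solution, and strong quasiconvexity along the solution is sufficient and, under standard growth, necessary.

Some cases are not covered. The converse results use the tolerance in \eqref{eq:approx}, and Theorem \ref{thm:converse} is limited to $s<1$. We have not treated solutions with unbounded gradient or integrands that depend on $x$ and $u$.

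\end{document}
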